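# The gap between efficient and asymptotic minimax estimation in semiparametric models

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that a real parameter can be estimated efficiently from i.i.d. data at every point of a model. We show that an estimator which is asymptotically minimax over full Hellinger balls of radius $cn^{-1/2}$ need not exist. For the mean of a density with finite variance, the local risk of every estimator tends to the supremum of the loss as $c\to\infty$, at a residual set of densities. Existence can also fail when the influence function is bounded and efficiency is locally uniform within the model. We then determine how much robustness efficiency does guarantee. An efficient estimator that $K$ outliers move asymptotically by at most $a(K)n^{-1/2}$, for each fixed $K$, exists in every such model if and only if $\liminf a(K)/\sqrt K>0$. Exact minimaxity is attained whenever a smoothed median bias of some efficient estimator has a data-based bound tending to zero. For a single linear moment equation we obtain a necessary and sufficient condition.

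## 1. Introduction

Semiparametric theory has two standards of optimality. Efficiency concerns the behavior of an estimator at a distribution in the model and at contiguous alternatives. Asymptotic minimaxity, in the sense of Beran (1981) and Park (1991), concerns its largest risk over all distributions within Hellinger distance $cn^{-1/2}$, whether or not they belong to the model. Samples from such distributions may contain a few arbitrary outliers, so an efficient estimator need not be minimax. The question is whether it can always be repaired.

The known constructions suggest that it can. Beran (1981) treated parametric models. Park (1991) gave conditions on an estimated score function under which a one-step estimator is minimax. He verified them in three location and regression models whose error density need only have finite Fisher information. Kitamura, Otsu and Evdokimov (2013) treated moment restrictions under more than two moments. In each case a truncation at a deterministic level produces minimaxity at no cost in efficiency. Park, following a suggestion of Beran, also raised the question of letting the data determine this adjustment. The known failures of the information bound, such as those of Ritov and Bickel (1990), occur in models that have no efficient estimator at all.

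We show that the repair is not always possible, and we find how close one can come in general.

*Efficient estimability does not imply minimax estimability.* Theorem 2.1 gives geometric conditions under which every estimator fails at a residual set of points of the model. They hold for the mean and for other linear moment equations under second moments. For one such equation, a minimax estimator exists exactly when the moment assumption is stronger than square integrability, by however little (Proposition 4.1). A further example has a bounded influence function and an estimator that attains the bound of Begun et al. (1983) within the model, but it has no minimax estimator in Park's sense.

*Efficiency alone yields a square root law.* For any $\gamma>0$ and $K_0$, an efficient estimator can be turned into one that asymptotically ignores up to $K_0$ outliers and is moved by at most $\gamma(K/n)^{1/2}$ by any fixed number $K$ of them. No knowledge of the model is needed. The order $\sqrt K$ cannot be improved, even along a subsequence (Theorem 3.1).

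*A bound on the bias closes the gap.* If the data provide a bound tending to zero on a smoothed median bias, then a minimax estimator exists (Theorem 3.2). This hypothesis concerns only uncontaminated samples. It holds, for example, when the model is a countable union of sets on which the normal approximation is uniform. In a sampling model with unequal weights, a random bound is available and no deterministic one is.

Several ingredients come from earlier work. Placing a small mass far away goes back to Bahadur and Savage (1956). It gives the familiar worst-case error $(K/n)^{1/2}$ for a mean [see Lugosi and Mendelson (2021)], and Devroye et al. (2016) prove related impossibility results for sub-Gaussian estimation. In those results the unfavorable distribution changes with $n$. Here the center of the ball is fixed, and at any one center the bound is attainable. Category arguments were used to obtain local uniformity by Putter and van Zwet (1996), among others. Robust aggregation of subsample estimates, under quantitative control of the bias or the normal approximation, was developed by Smith (2011) and Minsker (2019, 2023). Theorem 3.2 with a deterministic bound is close in spirit to their results. The comparison of estimates across scales is an idea of Lepski (1990).

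Our conditions for existence and nonexistence are not complementary in arbitrary models, and we do not study balls that shrink more slowly than $n^{-1/2}$. The estimators average over all subsamples and are intended as existence proofs.

Section 2 contains the nonexistence theorem and Sect. 3 the two constructions. Three examples are worked out in Sect. 4. The remaining proofs are in Sect. 5.

## 2. Asymptotic minimax bound

Let $X_1,\dots,X_n$ be i.i.d. with values in $(\mathscr X,\mathscr C)$. All distributions have densities with respect to a $\sigma$-finite measure $\mu$, denoted by the corresponding lower case letters. Write $Pf=\int f\,dP$ and $H(P,Q)=\|\sqrt p-\sqrt q\|$, where $\|\cdot\|$ is the norm of $L^2(\mu)$.

Let $\theta$ be a real parameter on a model $\mathscr P$, with efficient influence function $\psi_P$. The proofs use only that $P\psi_P=0$ and $0<\sigma_P^2=P\psi_P^2<\infty$. Put
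$$\bar T_n=\theta(P)+n^{-1}\sum_{i=1}^n\psi_P(X_i).$$
An estimator $T_n$ is *efficient at $P$* if $T_n-\bar T_n=o_P(n^{-1/2})$.

Following Park (1991), let $N_n(P,c)=\{Q:\sqrt nH(P,Q)\le c\}$ and
$$\theta_P(Q)=\theta(P)+2\int\psi_P\sqrt p\,(\sqrt q-\sqrt p)\,d\mu .$$
By the Cauchy–Schwarz inequality,
$$|\theta_P(Q)-\theta_P(Q')|\le2\sigma_PH(Q,Q').\tag{2.1}$$
For a bounded loss $l\ge0$ that is even and nondecreasing on $[0,\infty)$, define
$$R(T,P,c)=\limsup_n\sup_{Q\in N_n(P,c)}E_Q\,l\big(\sqrt n(T_n-\theta_P(Q))\big).$$
Under the usual differentiability assumptions, Park's Theorem 2.1 gives $\lim_{c\to\infty}R(T,P,c)\ge El(Z_*)$, where $Z_*\sim N(0,\sigma_P^2)$. We call $T_n$ *asymptotically minimax at $P$* if
$$\sqrt n(T_n-\theta_P(Q_n))\Rightarrow Z_*\quad\text{under }Q_n\tag{2.2}$$
for every $c$ and every sequence $Q_n\in N_n(P,c)$. It then attains the bound for every $l$. When we omit "at $P$", the property is required at every $P\in\mathscr P$.

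Let $\mathscr P_0$ be a nonempty subset of $\mathscr P$ with a completely metrizable topology in which $\theta(P)$, $\sqrt p$ and $\psi_P\sqrt p$ are continuous, the last two as elements of $L^2(\mu)$. A subset of $\mathscr P_0$ is *residual* if its complement is meager, that is, a countable union of nowhere dense sets. Residual sets are dense. For open $U\subset\mathscr P_0$ put
$$\Gamma(P,U,\varepsilon)=\sup\{\theta(P')-\theta_P(P'):P'\in U,\ H(P,P')\le\varepsilon\}.$$
Each of the following conditions is required for all $P_0\in\mathscr P_0$ and all open $U\ni P_0$.

(R1) $\displaystyle\limsup_{\varepsilon\to0}\ \Gamma(P_0,U,\varepsilon)/\varepsilon>0$.

(R2) $\displaystyle\liminf_{\varepsilon\to0,\ P\to P_0}\Gamma(P,U,\varepsilon)/\varepsilon>0$.

These limits may tend to zero as $U$ shrinks, which makes the conditions compatible with efficient estimation.

**Theorem 2.1.** *Let $T_n$ be any sequence of estimators, possibly randomized.*

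(a) *Under* (R1), *for every $P$ in a residual subset of $\mathscr P_0$ there is $\lambda>0$ such that, for all large $c$,*
$$\limsup_n\sup_{Q\in N_n(P,c)}Q^n\big(\sqrt n|T_n-\theta_P(Q)|>\lambda c\big)\ge\tfrac12 .\tag{2.3}$$
*In particular, no asymptotically minimax estimator exists.*

(b) *Under* (R2), *for every $P$ in a residual subset of $\mathscr P_0$ and every $l$,*
$$\lim_{c\to\infty}R(T,P,c)=\sup l.$$

*Proof.* (a) For integers $M,N$ let
$$F_{M,N}=\{P\in\mathscr P_0:P^n(\sqrt n|T_n-\theta(P)|\le M)\ge\tfrac12\text{ for all }n\ge N\}.$$
These sets are closed, since $\theta(P)$ is continuous and $P^n$ is continuous in total variation. Their boundaries are therefore nowhere dense. Let $P$ lie on none of these boundaries.

If $P$ belongs to no $F_{M,N}$, then (2.3) follows by taking $Q=P$. Otherwise $P$ is interior to some $F_{M,N}$. By (R1) there are $\lambda>0$, $\varepsilon_i\to0$ and $P_i\in F_{M,N}$ with
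$$H(P,P_i)\le\varepsilon_i,\qquad\theta(P_i)-\theta_P(P_i)\ge3\lambda\varepsilon_i.$$
Let $c>M/\lambda$ and $n=\lfloor c^2/\varepsilon_i^2\rfloor$. Then $P_i\in N_n(P,c)$, and $\sqrt n(\theta(P_i)-\theta_P(P_i))\ge2\lambda c$ for large $i$. Taking $Q=P_i$ gives (2.3).

(b) Fix integers $M,L$. For integers $c,N$, let $F'_{c,N}$ consist of those $P\in\mathscr P_0$ for which
$$Q^n(\sqrt n|T_n-\theta_P(Q)|\le M)\ge2/L\quad\text{whenever }n\ge N\text{ and }\sqrt nH(P,Q)<c.$$
This set is closed, because $\theta_P(Q)$ is continuous in $P$. A point at which the conclusion fails belongs to $F'=\bigcap_c\bigcup_NF'_{c,N}$ for some $M,L$. It suffices to show that $F'$ is meager.

Suppose it is not. Being a Borel set, $F'$ is then residual in some nonempty open $V_0$, on which we may assume $\sigma_P\le s$ for a constant $s$. By Baire's theorem, for each $c$, every nonempty open subset of $V_0$ contains a nonempty open subset of some $F'_{c,N}$.

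Start with $c_1=1$. For $i=1,\dots,L$, choose a nonempty open $U_i\subset V_{i-1}\cap F'_{c_i,N_i}$. By (R2) there are a nonempty open $V_i\subset U_i$ and $\lambda_i,\varepsilon_i>0$ such that $\Gamma(P,U_i,\varepsilon)>\lambda_i\varepsilon$ for $P\in V_i$ and $\varepsilon<\varepsilon_i$. Choose an integer $r_i$ with
$$\lambda_ir_i>4sc_i+2M,$$
and put $c_{i+1}=c_i+r_i$.

Now fix a sufficiently large $n$ and any $P_L\in U_L$. Since $U_{i+1}\subset V_i$, we can choose successively $P_i\in U_i$, $i=L-1,\dots,1$, with
$$\sqrt nH(P_i,P_{i+1})\le r_i,\qquad\sqrt n\big(\theta(P_i)-\theta_{P_{i+1}}(P_i)\big)\ge\lambda_ir_i .$$
Let $Q=P_1$ and $t_i=\sqrt n\,\theta_{P_i}(Q)$. Then $\sqrt nH(Q,P_i)<c_i$, and two applications of (2.1) give
$$t_i-t_{i+1}\ge\lambda_ir_i-4sc_i>2M.$$
The $L$ intervals $[t_i-M,t_i+M]$ are thus disjoint. Since $P_i\in F'_{c_i,N_i}$, each contains $\sqrt nT_n$ with $Q^n$-probability at least $2/L$. This is impossible. ∎

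## 3. Asymptotic minimax estimation

### 3.1. Preliminary estimator

Both constructions start from an efficient estimator $T_n$. Nothing is assumed about its behavior outside the model.

*Example 1* (linear moment restrictions). Let $A,B:\mathscr X\to R^r$ and $\Lambda\ge\max(1,|A|^2+|B|^2)$ be measurable, and let $L\le\infty$. The model consists of all $P$ such that $P\Lambda<L$, $PB\ne0$, $P(A-\theta B)=0$ for some $\theta=\theta(P)$, and the covariance matrix $\Omega_P$ of $A-\theta B$ is nonsingular. Means, least squares coefficients and instrumental variable coefficients are special cases. The efficient influence function is
$$\psi_P=v_P^T(A-\theta B),\qquad v_P=\frac{\Omega_P^{-1}PB}{(PB)^T\Omega_P^{-1}PB}$$
[Chamberlain (1987)].

The vector $v_P$ is a continuous function of the first two moments of $(A,B)$, since $\theta=(PB)^TPA/|PB|^2$. Let $\hat v$ be the same function of the sample moments, and put $T_n=\hat v^T\bar A$, where bars denote sample means. Then $T_n-\theta=\hat v^T(\bar A-\theta\bar B)$, so $T_n$ is efficient.

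*Example 2* (sampling with unequal weights). Let $W$ be a positive integer with $EW<\infty$, and let $Y,D\in\{0,1\}$ satisfy $P(D=1\mid W,Y)=1/W$. We observe $(W,D,DY)$ and estimate $\theta=EY\in(0,1)$. With $\pi(W)=E(Y\mid W)$,
$$\psi_P=\pi(W)-\theta+WD(Y-\pi(W))$$
[Robins, Rotnitzky and Zhao (1994)].

Estimate $\pi$ by cell averages $\hat\pi\in[0,1]$ from the first $\lfloor\sqrt n\rfloor$ observations. Let $T_n$ be the average of $\hat\pi(W)+WD(Y-\hat\pi(W))$ over the others. Given $\hat\pi$, each term has mean $\theta$, and its mean square distance from $\theta+\psi_P$ is $P\{(W-1)(\hat\pi-\pi)^2\}$. This tends to zero in probability by dominated convergence, so $T_n$ is efficient.

*Example 3* (location with an unknown offset). Let $r_1,r_2,\dots$ be the Rademacher functions on $[0,1]$, and let $r_0=0$. Let $\alpha_0=0$, and let $\alpha_1,\alpha_2,\dots$ run through $\frac12,\frac13,\dots$, taking each value infinitely often.

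For $\omega\in\{0,1,2,\dots\}^{\mathbb N}$, generate $Z$ as follows. Select $k\ge1$ with probability $2^{-k}$. With probability $\alpha_{\omega_k}$, report an atom labeled $(k,\alpha_{\omega_k})$. Otherwise report $k$ and a draw from the density $1+r_{\omega_k}$. The $k$th atom has mass $p_k=2^{-k}\alpha_{\omega_k}$, which can be read from its label. Put
$$\Delta(\omega)=\sum_k2^{-k}\sqrt{p_k}.$$
We observe $(Y,Z)$, where $Y-\theta+\Delta(\omega)$ is standard logistic and independent of $Z$. Both $\theta$ and $\omega$ are unknown.

Let $\hat\Delta$ be the sum of $2^{-k}\sqrt{p_k}$ over the observed atoms, and let $T_n$ be $\hat\Delta$ plus the logistic maximum likelihood estimator of the center of $Y$. Then
$$E\sqrt n|\hat\Delta-\Delta|=\sum_k2^{-k}\sqrt{np_k}\,(1-p_k)^n\to0\tag{3.1}$$
by dominated convergence. So $T_n$ has the bounded influence function $3\tanh((y-\theta+\Delta)/2)$, which is efficient even when $\omega$ is known.

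### 3.2. Estimators that resist outliers

Take a sample from $P$ and replace at most $K$ observations. The positions and the new values are nonrandom but otherwise arbitrary, and they may depend on $n$. An estimator $\hat\theta_n$ has *profile $a$ at $P$* if, for each fixed $K\ge0$ and each such sequence of replacements,
$$\sqrt n|\hat\theta_n-\bar T_n|\le a(K)+o_P(1).$$
Here $\hat\theta_n$ is computed from the altered sample and $\bar T_n$ from the original one. A profile with $a(0)=0$ implies efficiency. The next lemma connects profiles with Hellinger balls.

**Lemma 3.1.** *Let $\hat\theta_n$, possibly randomized, have profile $a$ at $P$, and let $Q_n\in N_n(P,c)$. Samples from $Q_n$ can be constructed together with variables $Z_n\Rightarrow Z_*$ and nonnegative random integers $K_n$ so that $EK_n\le2c^2$ and*
$$\big|\sqrt n(\hat\theta_n-\theta_P(Q_n))-Z_n\big|\le a(K_n)+o_p(1).$$
*In particular, profile $a\equiv0$ implies* (2.2).

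Let $\Phi$ be the standard normal distribution function. Given $N\ge m$ observations, define their *$m$-aggregate* as the unique $t$ for which the average of
$$\Phi\big(\sqrt m\,(t-T_m(X_{i_1},\dots,X_{i_m}))\big)$$
over all $m$-tuples of distinct indices equals $\frac12$. Put
$$J=\lfloor\tfrac12\log_4n\rfloor,\qquad m_j=\lfloor n4^{-j}\rfloor\quad(1\le j\le J),$$
and let $S_j$ be the $m_j$-aggregate of the whole sample. A larger $j$ reduces the effect of outliers but magnifies the unknown bias of $T_m$. We combine the $S_j$ in two passes.

Let $\Pi(x;y,r)$ be the point of $[y-rn^{-1/2},y+rn^{-1/2}]$ nearest to $x$. Fix $\gamma\in(0,1]$ and positive integers $K_0,s$. Put $\eta=\gamma^2/(256s)$, and let $j_1$ be the least integer with $\eta4^{j_1}\ge12sK_0$. Define
$$S'_J=S_J,\qquad S'_j=\Pi(S_j;S'_{j+1},\eta2^j),\quad j=J-1,\dots,j_1,\tag{3.2}$$
$$S''_{j_1}=S'_{j_1},\qquad S''_{j+1}=\Pi(S_{j+1};S''_j,6sK_02^{-j}),\quad j=j_1,\dots,J-1.\tag{3.3}$$
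To choose $s$, form $\lfloor\sqrt n\rfloor$ disjoint pairs of blocks of size $m=\lfloor\sqrt n/2\rfloor$. Let $\hat d$ be the median of the absolute differences of $\sqrt m\,T_m$ within pairs. Our estimator is $\hat\theta_n=S''_J$, computed with $s=1+\lceil2\hat d\rceil$. If $J<j_1$ we use $T_n$.

**Theorem 3.1.** (a) *At every $P$ at which $T_n$ is efficient, $\hat\theta_n$ has profile*
$$a(K)=\gamma\sqrt K\,I(K>K_0).$$

(b) *Let $a:\{0,1,\dots\}\to[0,\infty)$ satisfy $a(0)=0$. Every model with an efficient estimator has an estimator with profile $a$ at all its points if and only if*
$$\liminf_{K\to\infty}a(K)/\sqrt K>0.$$

*Proof.* See Sect. 5.

*Remark.* By Lemma 3.1, if $T_n$ is efficient then
$$R(\hat\theta,P,c)\le El(Z_*)+2c^2K_0^{-1}\sup l\qquad\text{for all }P\in\mathscr P.$$
For each fixed $c$, the minimax bound can therefore be approached as closely as desired, at all points simultaneously. Under (R2) the risk of any one estimator nevertheless tends to $\sup l$ as $c\to\infty$, at a residual set of points.

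### 3.3. Asymptotic minimax estimator

Define the smoothed median bias
$$b_m(P)=E_P\Phi\big(\sqrt m(T_m-\theta(P))\big)-\tfrac12 .$$
Efficiency implies $b_m(P)\to0$, at a rate that depends on $P$. Suppose there are statistics $\beta_m=\beta_m(X_1,\dots,X_m)$ with the following properties.

(B1) $\beta_m\to0$ in $P^m$-probability.

(B2) $P^m(|b_m(P)|\le\beta_m)\to1$.

For $2\le j\le J$, form $2^j$ disjoint blocks of size $m_j$ from the observations with indices in $(n2^{-j},n2^{1-j}]$. Say that level $j$ *passes* if $\beta_{m_j}\le4^{-j}$ on at least half of these blocks. Let $\hat\jmath$ be the largest level that passes, or $2$ if none does. Let $\theta_n^*$ be the $m_{\hat\jmath}$-aggregate of the observations with indices above $n2^{1-\hat\jmath}$.

**Theorem 3.2.** *At every $P$ at which $T_n$ is efficient and* (B1), (B2) *hold, $\theta_n^*$ has profile zero and is asymptotically minimax.*

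*Proof.* See Sect. 5.

**Corollary 3.3.** *Let $T_n$ be efficient. An asymptotically minimax estimator exists in each of the following cases.*

(i) *There is a sequence $\rho_m\to0$ such that $b_m(P)=O(\rho_m)$ for each $P$.*

(ii) *The model is a countable union of sets on each of which $b_m\to0$ uniformly.*

(iii) *$\mathscr X=R^d$, and $b_m(P_m)\to0$ whenever $P_m\in\mathscr P$ converges in Kolmogorov distance to a point of $\mathscr P$.*

*Moreover, for any prior under which the $b_m$ are measurable, some estimator is asymptotically minimax at almost every $P$.*

*Proof.* In (i) take $\beta_m=\sqrt{\rho_m}$. Case (ii) reduces to (i), since countably many null sequences are eventually dominated by a single one.

In (iii), let $\beta_m$ be the supremum of $|b_m(P')|$ over $P'\in\mathscr P$ at Kolmogorov distance less than $m^{-1/4}$ from the empirical distribution, with $\sup\emptyset=0$. It is measurable, since a dominated model on $R^d$ is separable. With probability tending to one, $P$ is among these $P'$, and all of them lie within $2m^{-1/4}$ of $P$. This gives (B1) and (B2).

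The last assertion follows from (ii) and Egorov's theorem. ∎

Case (i) includes every efficient estimator whose error is symmetrically distributed, since then $b_m=0$.

## 4. Examples (continued)

### 4.1. Example 1 (continued)

Consider the condition
$$\operatorname*{ess\,sup}_{|A|+|B|>t}\ \frac{|A|^2+|B|^2}{\Lambda}\to0\qquad(t\to\infty),\tag{4.1}$$
where a supremum over a null set is zero.

**Proposition 4.1.** (a) *Under* (4.1) *an asymptotically minimax estimator exists.*

(b) *Fix $\theta_0$ and put $u=A-\theta_0B$. Suppose there are sets $E_i$ of positive measure, numbers $t_i\to\infty$ and a unit vector $e$ with*
$$\sup_{E_i}|u/t_i-e|\to0,\qquad\sup_{E_i}\Lambda=O(t_i^2).$$
*Suppose $\mathscr P_0=\{P\in\mathscr P:\theta(P)=\theta_0,\ v_P^Te\ne0\}$ is nonempty, and give it the metric $\int\Lambda|p-p'|\,d\mu$. Then the conclusion of Theorem* 2.1(a) *holds. If $t_{i+1}/t_i$ is bounded, so does that of Theorem* 2.1(b).

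(c) *If $r=1$ and $\theta$ is not constant on $\mathscr P$, an asymptotically minimax estimator exists if and only if* (4.1) *holds.*

*Proof.* (a) Consider the set where $P\Lambda\le k$, $|PB|\ge1/k$, and the eigenvalues of $\Omega_P$ are at least $1/k$. By (4.1), $|A|^2+|B|^2$ is uniformly integrable on this set. The law of large numbers for $\hat v$ and the central limit theorem for $\bar A-\theta\bar B$ therefore hold uniformly on it. Apply Corollary 3.3(ii).

(b) The set $\mathscr P_0$ is open in the complete space $\{P:P\Lambda<\infty,\ Pu=0\}$. The continuity required in Sect. 2 follows from that of $v_P$ and from $(\sqrt p-\sqrt{p'})^2\le|p-p'|$. We treat the open part where $v_P^Te>0$. The other part is handled by replacing $\theta$ with $-\theta$.

Fix $P_0$ and an open $U\ni P_0$. Choose $M$ so that, with $w=uI(|u|\le M)$, the matrix $C_P=P(uw^T)$ is nonsingular at $P_0$. Its inverse is then bounded near $P_0$. Let $\nu_i$ be a probability density on $E_i$ and $u_i=\int u\nu_i\,d\mu$. For a small $\kappa>0$ put
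$$\alpha_i=\kappa^2/t_i^2,\qquad h_i=-\alpha_i(w-Pw)^TC_P^{-1}u_i,\qquad p_i=(1-\alpha_i+h_i)p+\alpha_i\nu_i .$$
All limits below are as $i\to\infty$ and $P\to P_0$, and $C$ does not depend on $\kappa$.

We have $Ph_i=0$, $P(uh_i)=-\alpha_iu_i$ and $\sup|h_i|\le C\kappa\sqrt{\alpha_i}$. Hence $p_i$ is eventually a density with $P_iu=0$, and
$$\int\Lambda|p_i-p|\,d\mu\le C\kappa^2+o(1).$$
For small $\kappa$ it follows that eventually $P_i\in U$. Also,
$$0\le\sqrt{p_i}-\sqrt{(1-\alpha_i+h_i)p}\le\sqrt{\alpha_i\nu_i}.$$
This gives $H(P,P_i)\le\sup|h_i-\alpha_i|+\sqrt{\alpha_i}\le2\sqrt{\alpha_i}$, and
$$\theta_P(P_i)-\theta_0=P(\psi_Ph_i)+O(\alpha_i)+O\big(\sqrt{\alpha_i}\,\|I_{E_i}\psi_P\sqrt p\|\big).$$
The last norm tends to zero, because $\psi_P\sqrt p$ is continuous and $\inf_{E_i}|u|\to\infty$. Since $P(\psi_Ph_i)=-\alpha_iv_P^Tu_i$, we obtain
$$\theta(P_i)-\theta_P(P_i)=\sqrt{\alpha_i}\,\big(\kappa v_{P_0}^Te+o(1)\big).$$
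This proves (R1).

If $t_{i+1}/t_i$ is bounded, take for each small $\varepsilon$ the first $i$ with $2\sqrt{\alpha_i}\le\varepsilon$. Then $\sqrt{\alpha_i}/\varepsilon$ is bounded away from zero, which proves (R2).

(c) If (4.1) fails, there are sets $E_i$ of positive measure and points $z_i\in R^2$ with $|z_i|\to\infty$ such that $|(A,B)-z_i|\le1$ and $\Lambda\le C|z_i|^2$ on $E_i$. Along a subsequence $z_i/|z_i|\to(a,b)$. At most one $\theta_0$ satisfies $a=\theta_0b$. Part (b) applies at any other value of the parameter, since $v_P=1/PB\ne0$. ∎

For the mean on the real line, take $A(x)=x$, $B=1$ and Lebesgue measure. With $\Lambda=1+x^2$, the sets $E_i=[i,i+1]$ give (R2). Thus, for each possible value of the mean, every estimator has limiting risk $\sup l$ at a residual set of densities. This holds whether the second moment is merely finite or is below a known constant. With $\Lambda=(1+x^2)\log\log(16+|x|)$, a minimax estimator exists.

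*Remark.* A randomized estimator is $\epsilon$-differentially private if replacing one observation multiplies each conditional probability of its output by at most $e^\epsilon$. For fixed $\epsilon$, an efficient private estimator has profile zero: $K$ replacements multiply the probability of $\sqrt n|\hat\theta_n-\bar T_n|>\delta$ by at most $e^{K\epsilon}$. Hence no such estimator of the mean is efficient at every density with finite variance. Smith (2011) obtained efficient private estimators under stronger assumptions.

### 4.2. Example 2 (continued)

**Proposition 4.2.** *An asymptotically minimax estimator exists. However, for any constants $k_n\to\infty$, no estimator remains $\sqrt n$-consistent at every $P$ under arbitrary, possibly data-dependent, replacement of up to $k_n$ observations.*

*Proof.* Given $\hat\pi$, the variable $\sqrt m(T_m-\theta)$ is a sum of at most $m$ independent centered terms $z_i$, with $|z_i|\le2(1+W_iD_i)/\sqrt m$. We have
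$$2b_m=E\Big\{\Phi\Big(\sum z_i\Big)-\Phi\Big(-\sum z_i\Big)\Big\}.$$
Change the signs one at a time, as in Lindeberg's method, and use
$$|\Phi(x+z)-\Phi(x-z)-2z\Phi'(x)|\le C\min(|z|,|z|^3).$$
Since $P(D=1\mid W)=1/W$, this gives an absolute constant $C_0$ with
$$|b_m(P)|\le C_0Eg_m(W),\qquad g_m(w)=\sqrt m\min(1,w^2/m).$$
Now $g_m(w)\le w$ and $g_m\to0$ pointwise, so $Eg_m(W)\to0$. The sample mean $\bar g_m$ of $g_m(W_1),\dots,g_m(W_m)$ has variance at most $m^{-1/2}EW$. Hence $\beta_m=C_0(\bar g_m+m^{-1/8})$ satisfies (B1) and (B2), and Theorem 3.2 applies.

For the second assertion, choose integers $2\le w_1<w_2<\cdots$ so large that $n_i=i^6w_i^2$ satisfies $k_{n_i}\ge i^5$. Let $W=w_i$ with probability $1/(i^2w_i)$, and $W=1$ otherwise. Then $EW<\infty$. For $\omega\in\{0,1\}^{\mathbb N}$, let $Y=\omega_i$ when $W=w_i$, and let $Y$ be a fair coin when $W=1$.

Let $\omega^i$ be $\omega$ with coordinate $i$ flipped. The flip changes $\theta$ by $i/\sqrt{n_i}$. In a sample of size $n_i$ it changes on average $i^4=o(k_{n_i})$ observations. An estimator with the stated property would therefore lie strictly within $i/(2\sqrt{n_i})$ of $\theta(\omega)$ with probability tending to one, under both $\omega$ and $\omega^i$.

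Give $\omega$ the uniform product law, which is invariant under flips. By dominated convergence, the estimator would lie strictly within that distance of both $\theta(\omega)$ and $\theta(\omega^i)$ with probability tending to one. These events are disjoint. ∎

Consequently no efficient estimator in this model satisfies (B1) and (B2) everywhere with nonrandom $\beta_m$. Otherwise we could choose constants $j_n\to\infty$ with $\beta_{m_{j_n}}\le4^{-j_n}$, and by Lemma 5.2 below $S_{j_n}$ would withstand $j_n$ replacements. The data-based choice in Theorem 3.2 is thus essential here.

### 4.3. Example 3 (continued)

**Proposition 4.3.** *Whenever $P_n,P\in\mathscr P$ and $H(P_n,P)\to0$, we have $\sqrt n(T_n-\theta(P_n))\Rightarrow N(0,3)$ under $P_n$. Nevertheless every estimator satisfies* (2.3) *at some $P\in\mathscr P$.*

*Proof.* Suppose $\omega_k=i\ge1$ and $\omega'_k\ne i$. The part of component $k$ where $r_i=-1$ has probability zero under $\omega$ and at least $2^{-k-2}$ under $\omega'$. So Hellinger convergence within the model forces each coordinate of $\omega$ to be eventually constant. Then (3.1) holds along the sequence. The first assertion follows from the equivariance of the logistic estimator.

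For the second, let $P_\omega$ be the member of the model with $\theta=\Delta(\omega)$, so that $Y$ is standard logistic. Give this family the product of the discrete topologies. For an arbitrary estimator $\tilde\theta_n$, define the closed sets $F_{M,N}$ as in Theorem 2.1. Choose $\omega$ with infinitely many zero coordinates and lying on none of their boundaries. Such $\omega$ form a residual set. As before, we need only consider the case where $P_\omega$ is interior to some $F_{M,N}$.

There is then a $k$ with $\omega_k=0$ such that any change of coordinate $k$ stays in $F_{M,N}$. Fix $\alpha\in\{\frac12,\frac13,\dots\}$, and let that coordinate tend to infinity through indices $i$ with $\alpha_i=\alpha$. Since $r_i\to0$ weakly, the resulting laws converge setwise to a law $Q$. It is obtained from $P_\omega$ by moving mass $p=2^{-k}\alpha$ from component $k$ to an atom. Their densities are bounded by $2q$, so their $n$-fold products also converge setwise. Hence
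$$Q^n\big(\sqrt n|\tilde\theta_n-\Delta(\omega)-2^{-k}\sqrt p\,|\le M\big)\ge\tfrac12\qquad(n\ge N).$$
On the other hand, $H^2(Q,P_\omega)\le2p$. Also $\theta_{P_\omega}(Q)=\Delta(\omega)$, since under $Q$ the variable $Y$ is still standard logistic and independent of $Z$. Take $n=\lfloor c^2/(2p)\rfloor$ and let $\alpha\to0$. This gives (2.3) with $\lambda=2^{-k-1}$. ∎

## 5. Proofs of Theorems 3.1 and 3.2

Fix $P$ and write $\theta,\psi,\sigma$ for $\theta(P),\psi_P,\sigma_P$. We use two consequences of the Hoeffding (1948) decomposition. A U-statistic of degree $m$ from $N$ observations, with kernel $g$, has variance at most $(m/N)\operatorname{Var}g$. Its mean square distance from its linear projection is at most $(m/N)^2\operatorname{Var}g$.

*Proof of Lemma 3.1.* Let $\alpha_n=\int(q_n-4p)_+\,d\mu$. The inequality $(q-4p)_+\le\frac43(\sqrt q-\sqrt p)^2$ gives $n\alpha_n\le2c^2$. Put
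$$q'_n=\min(q_n,4p)/(1-\alpha_n).$$
A sample from $Q_n$ is obtained from a sample from $Q'_n$ by independently replacing each observation, with probability $\alpha_n$, by a draw from the remaining part of $Q_n$. Let $K_n$ be the number of replacements.

On $\{p>0\}$ write $t=\sqrt{q_n/p}$, so that $P(t-1)^2\le c^2/n$. Since $|\min(t^2,4)-1|\le3|t-1|$, we have $P(q'_n/p-1)^2=O(1/n)$. The likelihood ratios of $(Q'_n)^n$ to $P^n$ are thus bounded in $L^2(P^n)$, and $(Q'_n)^n$ is contiguous to $P^n$. The replacements are independent of the original sample and $K_n$ is tight. Hence the profile inequality holds with $K_n$ in place of $K$ when the original sample is drawn from $P$, and by contiguity also when it is drawn from $Q'_n$.

It remains to show that $Z_n=\sqrt n(\bar T_n-\theta_P(Q_n))\Rightarrow Z_*$ under $Q'_n$. The ratio $q'_n/p$ is bounded and tends to one in $P$-probability. Lindeberg's theorem therefore gives
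$$\sqrt n(\bar T_n-\theta-Q'_n\psi)\Rightarrow Z_*.$$
Let $\varrho=\min(t^2,4)-1-2(t-1)$, so that $|\varrho|\le2\min\{(t-1)^2,|t-1|\}$. Then
$$\theta+Q'_n\psi-\theta_P(Q_n)=P(\psi\varrho)+O(n^{-3/2}).$$
For every $M$,
$$\sqrt nP|\psi\varrho|\le2Mc^2n^{-1/2}+2c\,\{P\psi^2I(|\psi|>M)\}^{1/2}.$$
Let $n\to\infty$ and then $M\to\infty$. ∎

In the next two lemmas $T_n$ is efficient at $P$.

**Lemma 5.1.** *Let $s\ge1+\sigma$. There are random variables $\delta_n=o_P(1)$ such that, with probability tending to one, after any replacement of at most $K$ observations,*
$$\sqrt n|S_j-\bar T_n|\le3sK2^{-j}+2^j\delta_n\qquad\text{for all }1\le j\le J\text{ with }4^j\ge4K.\tag{5.1}$$

*Proof.* For the original sample, let $G_j(t)$ be the average of $\Phi(t-\sqrt{m_j}(T_{m_j}-\bar T_n))$ over all $m_j$-tuples. Put $s_j^2=1+\sigma^2(1-4^{-j})$. We first show that
$$\max_{1\le j\le J}\sup_t|G_j(t)-\Phi(t/s_j)|=o_P(1).\tag{5.2}$$

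Fix $j$, write $m=m_j$, and draw two independent random tuples with index sets $I,I'$. By efficiency, the value of $\sqrt m(T_m-\bar T_n)$ on the first is $\sum_iw_i\psi(X_i)+o_P(1)$, where
$$w_i=m^{-1/2}1_{\{i\in I\}}-\sqrt m/n.$$
Define $w'_i$ in the same way from $I'$. The weights tend to zero uniformly, and
$$\sum w_i^2=1-m/n,\qquad\sum w_iw'_i=|I\cap I'|/m-m/n=o_p(1).$$
The two values therefore converge jointly to independent $N(0,s_j^2-1)$ variables. It follows that $EG_j(t)\to\Phi(t/s_j)$ and $EG_j(t)^2\to\Phi(t/s_j)^2$. This proves convergence for fixed $j$ and $t$.

For large $j$, replace $\bar T_n$ by $\theta$ in $G_j$. The change is at most $2^{-j}\sqrt n|\bar T_n-\theta|$. The resulting U-statistic has variance at most $4^{-j}$. Its mean tends to $\Phi(t/\sqrt{1+\sigma^2})$ uniformly in $j$, since $m_j\ge\lfloor\sqrt n\rfloor$. Summing Chebyshev's inequality over $j\ge j_0$ gives
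$$\lim_{j_0\to\infty}\limsup_nP^n\Big(\max_{j_0\le j\le J}|G_j(t)-\Phi(t/s_j)|>\varepsilon\Big)=0$$
for each $t$ and $\varepsilon>0$. Monotonicity in $t$ and a finite grid now give (5.2).

Replacements affect a fraction at most $Km_j/n\le K4^{-j}$ of the tuples. So $t_j=\sqrt{m_j}(S_j-\bar T_n)$ satisfies
$$|\Phi(t_j/s_j)-\tfrac12|\le K4^{-j}+o_P(1),$$
with the remainder from (5.2). We have $\Phi^{-1}(\frac12+x)\le2.8x$ for $0\le x\le0.28$. Also $s_j\le s$, and $\sqrt{n/m_j}=2^j(1+o(1))$ uniformly in $j$. This proves (5.1). ∎

**Lemma 5.2.** *Suppose $m\to\infty$, $N/m\to\infty$ and $\sqrt{N/m}\,b_m(P)\to0$. Let $S$ be the $m$-aggregate of $N$ observations from $P$ after any $o(\sqrt{N/m})$ of them have been replaced, possibly in a data-dependent way. Then $S-\bar T_N=o_P(N^{-1/2})$.*

*Proof.* Put $\varepsilon=\sqrt{m/N}$. Let $G(t)$ be the average of $\Phi(t-\sqrt m(T_m-\theta))$ over all tuples. Replacements change $G$ and $G'$ uniformly by $o(\varepsilon)$, so we may evaluate these functions on the original sample.

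Let $\zeta=m^{-1/2}\sum_{i\le m}\psi(X_i)$ and $\kappa=E\Phi'(Z_*)>0$. By efficiency, the kernel of $G(0)$ differs from $\Phi(-\zeta)$ by $o(1)$ in $L^2$. The corresponding centered U-statistics differ by $o_P(\varepsilon)$.

The first projection $g_1(x)=E\{\Phi(-\zeta)\mid X_1=x\}-E\Phi(-\zeta)$ satisfies $\sqrt m\,g_1\to-\kappa\psi$ in $L^2(P)$. Indeed, if $\zeta'$ is $\zeta$ without its first term, then
$$\sqrt m\,E\{\Phi(-\zeta'-\psi(x)/\sqrt m)-\Phi(-\zeta')\}$$
tends to $-\kappa\psi(x)$ and is bounded in absolute value by $|\psi(x)|$. The nonlinear part of the U-statistic is $O_P(\varepsilon^2)$, and $EG(0)-\frac12=-b_m(P)=o(\varepsilon)$. Hence
$$G(0)-\tfrac12=-\kappa\sqrt m(\bar T_N-\theta)+o_P(\varepsilon).$$
Moreover $G'(0)\to\kappa$ in probability, and $|G''|\le1$ on any sample. The root $\sqrt m(S-\theta)$ of $G=\frac12$ is therefore $\sqrt m(\bar T_N-\theta)+o_P(\varepsilon)$. ∎

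*Proof of Theorem 3.1.* (a) Under a bounded number of replacements, $\hat d\to\sqrt2\,\Phi^{-1}(\frac34)\sigma$ in probability. The selected $s$ is thus bounded in probability, and it is at least $1+\sigma$ with probability tending to one. It suffices to treat each fixed integer $s\ge1+\sigma$. We may also assume $K\ge K_0$.

Let $j_*\ge j_1$ be the least integer with $\eta4^{j_*}\ge12sK$. By (5.1), with probability tending to one,
$$\sqrt n|S_j-S_{j+1}|\le(\tfrac38\eta+3\delta_n)2^j\le\eta2^j\qquad(j_*\le j<J).$$
On this event no projection in (3.2) is active down to level $j_*$, so $S'_{j_*}=S_{j_*}$.

Suppose $K=K_0$, so that $j_*=j_1$. For each fixed $j\ge j_1$, (5.1) gives
$$\sqrt n|S_{j+1}-S_j|\le\tfrac92sK_02^{-j}+o_P(1).$$
Hence $S''_j=S_j$ with probability tending to one. The later steps of (3.3) move the estimate by at most $12sK_02^{-j}n^{-1/2}$ in total. Therefore
$$\sqrt n|S''_J-\bar T_n|\le15sK_02^{-j}+o_P(1).$$
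Since $j$ is arbitrary, the left side is $o_P(1)$.

Suppose $K>K_0$, and measure distances in units of $n^{-1/2}$. The distance from $S_{j_*}$ to $\bar T_n$ is at most $\frac14\eta2^{j_*}+o_P(1)$. The rest of (3.2) adds at most $\eta2^{j_*}$. All of (3.3) adds at most $12sK_02^{-j_1}\le\eta2^{j_*}$. Since $\eta4^{j_*}<48sK$, the total is at most
$$\tfrac94\sqrt{48s\eta K}+o_P(1)\le\gamma\sqrt K+o_P(1).$$

(b) If the lower limit is positive, then $a(K)\ge\gamma\sqrt K\,I(K>K_0)$ for some $\gamma$ and $K_0$, and (a) applies.

Suppose it is zero and that an estimator of the mean has profile $a$ at every density with finite variance. We may take $a$ nondecreasing, by replacing $a(K)$ with $\inf_{K'\ge K}a(K')$. By Proposition 4.1(b), whose proof uses only Theorem 2.1, (2.3) holds for some $P$ and $\lambda$.

Take $c=\sqrt{K/10}$. In Lemma 3.1, the event $K_n>K$ has probability at most $\frac15$. The left side of (2.3) is therefore at most
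$$\tfrac15+\Pr\big(|Z_*|\ge\lambda\sqrt{K/10}-a(K)-1\big).$$
This tends to $\frac15$ along a sequence on which $a(K)/\sqrt K\to0$, a contradiction. ∎

*Proof of Theorem 3.2.* Fix a sequence of at most $K$ nonrandom replacements. The observations remain independent. By (B1), each fixed level with $2^j\ge2K$ passes with probability tending to one. So $\hat\jmath\to\infty$ in probability.

By (B2),
$$e_n=\sup_{m\ge\lfloor\sqrt n\rfloor}P^m(\beta_m<|b_m(P)|)\to0.$$
Consider a level with $2^j\ge4K$ and $|b_{m_j}(P)|>4^{-j}$. If it passes, then $\beta_{m_j}<|b_{m_j}(P)|$ on at least $2^j/4$ unaltered blocks. This has probability at most $(2e_n^{1/4})^{2^j}$, and the sum of these bounds over $j$ tends to zero. Hence there are constants $j_n\to\infty$ such that, with probability tending to one, $\hat\jmath$ belongs to
$$\mathscr J_n=\{j:j_n\le j\le J,\ |b_{m_j}(P)|\le4^{-j}\}.$$

Let $\theta^*_{n,j}$ be the $m_j$-aggregate of the observations with indices above $n2^{1-j}$. Along any sequence $j\in\mathscr J_n$, their number $N$ satisfies $N/n\to1$, and Lemma 5.2 applies. The average of $\psi$ over the original observations at these indices differs from the full average by $o_P(n^{-1/2})$. Thus, for every $\varepsilon>0$,
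$$\max_{j\in\mathscr J_n}\Pr\big(\sqrt n|\theta^*_{n,j}-\bar T_n|>\varepsilon\big)\to0 .$$
For $j\ge3$, the event $\{\hat\jmath=j\}$ depends only on observations with indices at most $n2^{1-j}$. It is therefore independent of $\theta^*_{n,j}$ and of the average of $\psi$ over the remaining indices. Summing over $j\in\mathscr J_n$ and using Lemma 5.2, we obtain
$$\theta_n^*=\theta+\frac1{n-\hat k}\sum_{i>\hat k}\psi(X_i)+o_P(n^{-1/2}),\qquad\hat k=\lfloor n2^{1-\hat\jmath}\rfloor,$$
where the $X_i$ are the original observations.

Finally, $\hat k/n\to0$ in probability, so Kolmogorov's maximal inequality gives $\sum_{i\le\hat k}\psi(X_i)=o_P(\sqrt n)$. Hence $\theta_n^*-\bar T_n=o_P(n^{-1/2})$. This is profile zero, and Lemma 3.1 gives (2.2). ∎
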